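\documentclass[aps,pre,eqsecnum]{revtex4}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{Controlling the Whole Tail in Stochastic Linear-Quadratic Control:\\
A Kraft Inequality for Cost Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tail-optimal Linear-Quadratic (LQ) control replaces the risk parameter by a cost threshold, which must again be chosen from outside. We ask which tail probabilities a single controller can deliver at many thresholds at once. We consider a stabilizable, fully observed linear system with nontrivial control, nondegenerate Gaussian noise and positive definite running cost, over a long known horizon $T$. Controls may be nonlinear, history-dependent and randomized. The thresholds are the integers $n$ in a range $[j_1T,j_2T]$ above the optimal mean cost. Let $b_n$ be the order of the tail probability under the constant risk-sensitive gain tuned to $n$. We prove that, up to constant factors, a family of tail bounds $p_n$ can be met if and only if $\sum_n(b_n/p_n)^{1/(2\kappa_n)}\le\sqrt T$. The exponents $\kappa_n>0$ are computed from Riccati and Lyapunov equations. Thus protecting any $M$ thresholds multiplies $b_n$ by $(M/\sqrt T)^{2\kappa_n}$, and protecting the whole range multiplies it by $T^{\kappa_n}$. These bounds are compatible with a mean cost rate arbitrarily close to the LQ optimum. We evaluate $\kappa$ for a scalar system and for a string.
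\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Intro}

A controller designed against one rare event need not be good against a slightly different one. This matters whenever the level at which a fluctuation becomes a failure is uncertain, or when several levels matter. We determine the trade-off between levels for a linear system with quadratic cost.

Let $x\in\mathbb R^N$ start from a fixed point and obey
\begin{equation}
dx=(Ax+Bu)\,dt+V^{1/2}dW,\qquad J_t=\frac12\int_0^t(x^*Qx+u^*Ru)\,dt' ,
\label{model}
\end{equation}
where $W$ is a standard Brownian motion and the asterisk denotes transposition. Throughout, $Q,R,V$ are positive definite, $(A,B)$ is stabilizable, and $B\ne0$. There is no terminal cost. A \emph{control} is any nonanticipating process $u$ with almost surely square integrable paths. It may depend on $T$ and use independent randomization.

Risk-Sensitive (RS) control \cite{Jacobson,Whittle} minimizes $\EE e^{\theta J_T}$ for a given $\theta>0$. Chertkov, Kolokolov and Lebedev \cite{CKL} proposed to eliminate $\theta$. Their Tail-Optimum (TO) scheme minimizes the tail of the cost distribution at a threshold $jT$. Their Chance-Constrained (CC) scheme minimizes the mean cost subject to a bound on that tail. They analyzed both schemes over constant gains, $u=-Kx$. The threshold $j$ remains as an external parameter. \emph{Can it be eliminated as well, and at what price?} More generally, which tail profiles $n\mapsto\PP(J_T\ge n)$ can one control produce?

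To state the answer, put $G=BR^{-1}B^*$. For $\theta$ below the breakdown value $\theta_c$, let $P_\theta$ be the stabilizing solution of
\begin{equation}
A^*P+PA+Q-P(G-\theta V)P=0 .
\label{ARE}
\end{equation}
The RS gain is $K_\theta=R^{-1}B^*P_\theta$, and the optimal growth rate of $\log\EE e^{\theta J_T}$ is $\Lambda(\theta)=\frac\theta2\tr(VP_\theta)$. The optimal mean cost rate is $j_0=\Lambda'(0)$. Every $j>j_0$ equals $\Lambda'(\theta)$ for exactly one $\theta\in(0,\theta_c)$. At this $\theta$ define
\begin{equation}
S(j)=\theta j-\Lambda(\theta),\qquad
\kappa(j)=\frac{\theta\,\tr(\dot P_\theta G\dot P_\theta\Sigma_\theta)}{2\Lambda''(\theta)}>0 .
\label{kappa}
\end{equation}
Here the dot is $d/d\theta$, $A_\theta=A-(G-\theta V)P_\theta$, and $A_\theta\Sigma_\theta+\Sigma_\theta A_\theta^*+V=0$.

Fix $j_0<j_1<j_2$ and let $\mathcal N$ be the set of integers in $[j_1T,j_2T]$. For $n\in\mathcal N$ write
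\[
p_n=\PP(J_T\ge n),\qquad b_n=T^{-1/2}e^{-TS(n/T)},\qquad \kappa_n=\kappa(n/T).
\]
The benchmark $b_n$ is the order of $p_n$ under the constant gain tuned to $n$ (Proposition \ref{prop:const}).

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is $C$ such that the following holds for all large $T$.

(i) Every control satisfies
\begin{equation}
\sum_{n\in\mathcal N}\left(b_n/p_n\right)^{1/(2\kappa_n)}\le C\sqrt T .
\label{Kraft}
\end{equation}

(ii) If numbers $\bar p_n>0$ satisfy $\sum_{n\in\mathcal N}(b_n/\bar p_n)^{1/(2\kappa_n)}\le\sqrt T$, then some control has $p_n\le C\bar p_n$ for all $n\in\mathcal N$, and $\EE J_T\le(j_0+\varepsilon)T$.
\end{theorem}

This has the form of Kraft's inequality for prefix codes \cite{CT}. The designer has one unit of weight to distribute among the thresholds. A threshold that receives weight $w_n$ gets tail probability of order $b_n(\sqrt Tw_n)^{-2\kappa_n}$, and nothing better is possible. The main consequences are the following.

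\noindent$\bullet$ {\it Only the number of protected thresholds matters, and their arrangement does not.} Uniformly over nonempty sets $E\subset\mathcal N$,
\begin{equation}
\inf_u\ \max_{n\in E}\ \frac{p_n}{b_n\,(|E|/\sqrt T)^{2\kappa_n}}\asymp1 .
\label{sets}
\end{equation}
For $|E|\asymp\sqrt T$, one control matches, at each $n\in E$, the constant gain tuned to that $n$. For smaller sets it beats these gains, by a factor of order $T^{\kappa_n}$ when $|E|$ is bounded.

\noindent$\bullet$ {\it Eliminating the threshold costs $T^{\kappa}$.} One control achieves $p_n\le CT^{\kappa_n}b_n$ on all of $\mathcal N$. No control does much better on more than a small fraction of $\mathcal N$: for every $\delta>0$,
\begin{equation}
\#\{n\in\mathcal N:\ p_n\le(\delta\sqrt T)^{2\kappa_n}b_n\}\le C\delta T .
\label{count}
\end{equation}

\noindent$\bullet$ {\it The mean does not enter the trade-off at leading order.} By (ii), any attainable family of chance constraints can be met, up to a constant factor, with mean cost rate $j_0+\varepsilon$.

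The closest earlier results on optimal tails concern one threshold and the exponential scale. Duality between tail optimization and RS control was established for investment models by Pham \cite{Pham}, by Hata, Nagai and Sheu \cite{HNS}, and by Nagai \cite{Nagai}. Merhav \cite{Merhav} studied strategies whose exponential rate is optimal for all risk parameters. The trade-off (\ref{Kraft}) is invisible on that scale. The prefactor $T^{-1/2}$ without control is classical \cite{BR,BerR}. Armstrong and Zeitouni \cite{AZ} showed that control changes the polynomial exponents in local limit estimates for martingales. Risk-aware LQ designs such as \cite{Tsiamis,Teng} use variance-type criteria. We know of no earlier description of the jointly attainable tail probabilities. The bound (\ref{count}) is an analogue of Rissanen's converse in universal coding \cite{Rissanen}.

We use three known devices. The accumulated cost is added to the state \cite{BRie}. The fast variable $x$ is removed with a perturbed test function \cite{Evans}. A Bellman equation is linearized by a power transformation \cite{Zar}; see \cite{CHK} for a related $L^p$ formula. In our problem the power varies from point to point and the linearization is only approximate. Most of the work goes into keeping the total error bounded for arbitrary weights.

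Section \ref{sec:RS} treats constant gains. Section \ref{sec:Eff} reduces the Bellman operator to a heat operator. Section \ref{sec:Opt} proves the theorem. Examples are in Section \ref{sec:Ex} and conclusions in Section \ref{sec:Con}. Positive constants $c,C$ change from line to line and never depend on $T$, the control or the weights. We write $X\asymp Y$ for $cY\le X\le CY$.

\section{Constant Gains and RS-optimal Control}
\label{sec:RS}

The material of this Section is mostly standard. For $\theta>0$ put
\[
\mathcal R_\theta(\Pi)=A^*\Pi+\Pi A+\theta Q-\Pi G\Pi/\theta+\Pi V\Pi ,
\]
and let $\Pi(\theta,\tau)$ solve $\partial_\tau\Pi=\mathcal R_\theta(\Pi)$ with $\Pi(\theta,0)=0$, on its maximal interval. It increases in both arguments. Also $\mathcal R_\theta(\Pi(\theta,\tau))>0$, since this matrix stays congruent to $\theta Q$. Let $\theta_c$ be the supremum of the $\theta$ for which the solution is bounded.

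We quote the following from $H_\infty$ theory \cite{BB}. One has $\theta_c>0$. For $\theta<\theta_c$ the solution converges to $\Pi_\theta=\theta P_\theta$, where $P_\theta>0$ solves (\ref{ARE}) and $A_\theta$ is Hurwitz. By the implicit function theorem, $P_\theta$ is analytic on $[0,\theta_c)$.

Differentiation in $\theta$ gives
\begin{gather}
A_\theta^*\dot P+\dot PA_\theta+PVP=0,\qquad A_\theta^*\dot\Pi+\dot\Pi A_\theta+Q+PGP=0,\label{Lyap}\\
A_\theta^*\ddot\Pi+\ddot\Pi A_\theta+2\dot\Pi V\dot\Pi-2\theta\dot PG\dot P=0 .\nonumber
\end{gather}
Hence $\dot P,\dot\Pi>0$. With $\sigma^2(\theta)=\tr(\dot\Pi V\dot\Pi\Sigma_\theta)$ we also get
\begin{equation}
\Lambda'=\tfrac12\tr\big((Q+PGP)\Sigma_\theta\big),\qquad \Lambda''=\sigma^2-\theta\tr(\dot PG\dot P\Sigma_\theta).
\label{Lder}
\end{equation}

To see that $\Lambda''>0$, consider the deterministic system $dx/dt=Ax+Bu+\theta V^{1/2}v$. Completing squares gives
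\[
\frac{x^*\Pi(\theta,\tau)x}{2\theta}=\sup_v\Big[\inf_uJ_\tau-\frac\theta2\int_0^\tau|v|^2dt\Big].
\]
The infimum is convex in $\theta v$. Thus $P_\theta$ is convex in $\theta$, and $\Lambda''\ge\tr(V\dot P_0)>0$.

Next, $\Lambda'$ is unbounded. Otherwise $\theta_c<\infty$, and both $P_\theta$ and $\Sigma_\theta$ stay bounded as $\theta\uparrow\theta_c$. The limiting Lyapunov equation then makes $A_{\theta_c}$ Hurwitz. So a positive solution of (\ref{ARE}) continues past $\theta_c$ and bounds $\Pi(\theta,\tau)$ there, a contradiction.

The definitions (\ref{kappa}) therefore make sense, and $S$ is the Legendre transform of $\Lambda$. We identify $j$ with $\theta=S'(j)$ when writing $\sigma(j)$. By (\ref{Lder}),
\begin{equation}
\alpha(j):=1+2\kappa(j)=\sigma^2/\Lambda''=\sigma^2S''(j).
\label{alpha}
\end{equation}

The next statement only explains the benchmark $b_n$ and is not used later.

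\begin{proposition}\label{prop:const}
Under $u=-K_\theta x$ with $\Lambda'(\theta)=j$, one has $\PP(J_T\ge jT)\asymp T^{-1/2}e^{-TS(j)}$ for large $T$, locally uniformly in $j>j_0$.
\end{proposition}

\begin{proof}
For $\vartheta$ near $\theta$, the equation
\[
(A-GP_\theta)^*X+X(A-GP_\theta)+\vartheta(Q+P_\theta GP_\theta)+XVX=0
\]
has a stabilizing solution $X(\vartheta)>0$ with $X(\theta)=\Pi_\theta$. Girsanov's formula gives
$k_T(\vartheta):=\log\EE e^{\vartheta J_T}=\frac T2\tr(VX)+O(1)$.
At $\theta$, the function $\frac12\tr(VX)$ has value $\Lambda(\theta)$, first derivative $j$ and second derivative $\sigma^2$.

The variable $J_T$ is a constant plus a positive combination of independent noncentral $\chi^2$ variables, so its cumulants are nonnegative. By Cauchy's estimates, each derivative of $k_T$ is $O(T)$ near $\theta$. Taylor's formula then gives $k_T'(\theta)=jT+O(\sqrt T)$ and $k_T''(\theta)\asymp T$.

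Tilt the law by $e^{\theta J_T}$. By infinite divisibility, $J_T$ is then a sum of $\lceil T\rceil$ i.i.d.\ terms with bounded first four cumulants and variance bounded below. By the Berry--Esseen theorem, every unit interval has tilted probability at most $CT^{-1/2}$. The interval $[jT,jT+C]$ has tilted probability at least $T^{-1/2}$ if $C$ is large. Undoing the tilt proves the claim.
\end{proof}

\section{Effective Equation for the Accumulated Cost}
\label{sec:Eff}

Let $y$ denote the accumulated cost, and let $\varphi(t,x,y)$ be smooth with $\varphi_y>0$. By It\^o's formula, the drift of $e^\varphi$ divided by $e^\varphi$ is
\begin{equation}
\mathcal H\varphi+\tfrac12\varphi_y\,(u-u_\varphi)^*R(u-u_\varphi),\qquad u_\varphi=-R^{-1}B^*\nabla\varphi/\varphi_y .
\label{Ito}
\end{equation}
Here $\nabla$ acts on $x$, and
\begin{align*}
\mathcal H\varphi&=\varphi_t+\tfrac12\tr(V\nabla^2\varphi)+H(x,\nabla\varphi,\varphi_y),\\
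H(x,p,\theta)&=p^*Ax+\tfrac\theta2x^*Qx-\tfrac1{2\theta}p^*Gp+\tfrac12p^*Vp .
\end{align*}
In particular $H(x,\Pi x,\theta)=\frac12x^*\mathcal R_\theta(\Pi)x$.

For a function $f(t,y)$ define
\[
\mathcal E_0f=f_t+\Lambda(f_y),\qquad \mathcal Ef=\mathcal E_0f+\tfrac12\sigma^2(f_y)f_{yy}.
\]
From now on $a=10^{-3}$. Given a scale $L$, we put $\rho=L^{a/2}$.

\subsection{Eliminating the state}

\begin{lemma}\label{lem:transfer}
Fix $0=\theta_-<\theta_0<\theta_1<\theta_+<\theta_c$. Let $L(t)$ be smooth and sufficiently large, with $|L'|\le1$. Suppose that on an open set $f_y\in[\theta_0,\theta_1]$ and $f_t=O(1)$, and that the derivatives of $f$ of order $p=2,3$ are $O(L^{-p/2+1/50})$. Then there are smooth functions $\varphi_\pm(t,x,y)$ with $\partial_y\varphi_\pm\ge\theta_0/2$ such that, for all $x$,
\begin{gather}
f-1\le\varphi_-\le f+C\rho,\qquad |\varphi_+-f-\tfrac12x^*\Pi_{\theta_+}x|\le C\rho,\label{size}\\
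\pm(\mathcal H\varphi_\pm-\mathcal Ef)\le C\rho\,|\partial_y\mathcal E_0f|+L^{-5/4}.\label{transfer}
\end{gather}
The feedback $u_{\varphi_+}$ is smooth and grows at most linearly in $x$.
\end{lemma}

\begin{proof}
Write $\theta=f_y(t,y)$ and
\[
Y=\tfrac12x^*\dot\Pi_\theta x,\qquad \ell=\tfrac12x^*(Q+P_\theta GP_\theta)x,\qquad
\mathcal L=(A_\theta x)^*\nabla+\tfrac12\tr(V\nabla^2).
\]
By (\ref{Lyap}), $\mathcal LY=\Lambda'-\ell$. Let $X$ solve $A_\theta^*X+XA_\theta+\dot\Pi V\dot\Pi=0$, so that $\tr(VX)=\sigma^2$. The corrector $\Gamma=\frac12Y^2+\frac12x^*Xx$ then satisfies
\begin{equation}
\mathcal L\Gamma+Y(\ell-\Lambda')=\sigma^2/2 .
\label{cell}
\end{equation}

Let $m=4/a$, and let $\epsilon$ be small. Choose a smooth nondecreasing function $\lambda$ on $[0,\infty)$ such that $\lambda(\omega)=\omega^m$ near $0$, $\lambda=1$ beyond some $\omega_1$, and $\omega\lambda'(\omega)\le\epsilon$. Set
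\begin{gather*}
\omega=2Y/\rho,\qquad \eta=\theta+(\theta_\pm-\theta)\lambda(\omega),\qquad U=\tfrac12x^*\Pi_\eta x,\\
\varphi_\pm=f+U+(1-\lambda(\omega))f_{yy}\Gamma .
\end{gather*}
The bounds (\ref{size}) and the claims on $\partial_y\varphi_\pm$ and $u_{\varphi_+}$ follow directly.

\emph{Dissipation.} Since $\mathcal R_\eta(\Pi_\eta)=0$ for $\eta>0$, and $\Pi_0=0$,
\[
\mathcal R_\theta(\Pi_\eta)=(\theta-\eta)\big(Q+\tfrac\eta\theta P_\eta GP_\eta\big).
\]
Also $\nabla U=\Pi_\eta x+\nu\dot\Pi_\theta x$, where $\nu=(\theta_\pm-\theta)\lambda'(\omega)\,x^*\dot\Pi_\eta x/\rho$. This number has the sign $\pm$, and $|\nu|\le C\epsilon$. Using (\ref{Lyap}),
\[
H(x,\nabla U,\theta)=\tfrac12x^*\mathcal R_\theta(\Pi_\eta)x-\nu\ell+O\big(|\nu|(|\eta-\theta|+|\nu|)|x|^2\big).
\]
The implied constant does not depend on $\lambda$. For small $\epsilon$ the first two terms absorb the third, so
\begin{equation}
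\pm H(x,\nabla U,\theta)\le-c\lambda(\omega)|x|^2 .
\label{diss}
\end{equation}

\emph{The region $\omega\ge\omega_1$.} Here $\varphi_\pm=f+\frac12x^*\Pi_{\theta_\pm}x$. Thus $\pm\mathcal H\varphi_\pm\le C-c\rho$, whereas $\mathcal Ef=O(1)$. This gives (\ref{transfer}).

\emph{The region $\omega\le\omega_1$.} Here $|x|^2\le C\rho$. Expand $H$ to first order around $(x,\nabla U,\theta)$. Quadratic terms, and terms containing third derivatives of $f$, are $O(L^{-3/2+1/50}\rho^3)$.

The difference $U-\frac12x^*\Pi_\theta x$ equals $\rho F(\theta,x/\sqrt\rho)$, with $F$ smooth and vanishing to order $2m+2$ at $x=0$. The product $\lambda\Gamma$ vanishes to the same order. So the Hessian and the $\rho$-derivative of the difference are $O(\omega^m)$. Outside the term $H(x,\nabla U,\theta)$, every other contribution of the difference or of $\lambda\Gamma$ carries a second or third derivative of $f$, and is also $O(\omega^m)$.

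At $p=\Pi_\theta x$ we have $H_p=A_\theta x$ and $H_\theta=\ell$. Therefore
\[
\mathcal H\varphi_\pm=H(x,\nabla U,\theta)+f_t+\Lambda(\theta)+f_{ty}Y+f_{yy}(Y\ell+\mathcal L\Gamma)+O(\omega^m+L^{-7/5}).
\]
Substituting $f_{ty}=\partial_y\mathcal E_0f-\Lambda'f_{yy}$ and (\ref{cell}) gives
\[
\mathcal H\varphi_\pm-\mathcal Ef=H(x,\nabla U,\theta)+Y\partial_y\mathcal E_0f+O(\omega^m+L^{-7/5}).
\]
Finally $|Y|\le C\rho$, and (\ref{diss}) gives
$\pm H+C\omega^m\le C\omega^m-c\rho\omega^{m+1}\le C\rho^{-m}=CL^{-2}$.
\end{proof}

\subsection{Reduction to the heat equation}

Let $t_0$ be a large constant and $t_0\le t\le T-t_0$. Define
\begin{equation}
s=\frac1t-\frac1T,\qquad L=t^2s=\frac{t(T-t)}T,\qquad j=\frac yt,\qquad \xi(j)=\int_{j_1}^j\frac{dj'}{\sigma(j')} .
\label{coords}
\end{equation}
Then $t_0/2\le L\le t$. For each $c>0$, the integral $\int L^{-1-c}dt$ is bounded uniformly in $t_0$ and $T$. Given $\chi(s,\xi)>0$, consider
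\begin{equation}
f=tS(j)+h,\qquad h=\alpha(j)\log\frac{\chi(s,\xi(j))}{\sqrt t}.
\label{ansatz}
\end{equation}

\begin{lemma}\label{lem:heat}
Suppose that on an open set $j$ stays in a compact subset of $(j_0,\infty)$, and
\begin{equation}
|\log\chi|\le Ct^{1/50},\qquad|\partial_\xi^k\partial_s^l\log\chi|\le Cs^{-k/2-l}L^{1/50}\quad(1\le k+l\le3).
\label{reg}
\end{equation}
If $t_0$ is large, Lemma \ref{lem:transfer} applies to $f$ on this set, and
\[
\pm\Big(\mathcal H\varphi_\pm-\frac{\alpha}{t^2}\,\frac{\frac12\chi_{\xi\xi}-\chi_s}{\chi}\Big)\le CL^{-5/4}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal D=\partial_t+j\partial_y$, the time derivative at fixed $j$. Then $\mathcal Ds=-t^{-2}$. In the bounds (\ref{reg}), each $\partial_y$ falling on $\log\chi$ gains a factor $1/(t\sqrt s)=L^{-1/2}$. Each $\mathcal D$ falling on it gains $1/(t^2s)=L^{-1}$. A derivative falling on a coefficient gains $1/t\le1/L$. Hence
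\[
\partial_y^k\mathcal D^lh=O(L^{-k/2-l+1/50}),\qquad1\le k+l\le3,
\]
and the hypotheses of Lemma \ref{lem:transfer} hold. With $\bar\theta=S'(j)$,
\[
\mathcal E_0f=\mathcal Dh+\Lambda(\bar\theta+h_y)-\Lambda(\bar\theta)-\Lambda'(\bar\theta)h_y .
\]
It follows that $\partial_y\mathcal E_0f=O(L^{-3/2+2/50})$ and
\[
\mathcal Ef=\mathcal Dh+\tfrac12\Lambda''h_y^2+\tfrac12\sigma^2(S''/t+h_{yy})+O(L^{-5/4}).
\]
By (\ref{alpha}), up to errors $O(L^{-5/4})$,
\begin{align*}
\mathcal Dh&=-\frac{\alpha(\log\chi)_s}{t^2}-\frac\alpha{2t},&\Lambda''h_y^2&=\frac{\alpha(\log\chi)_\xi^2}{t^2},\\
\sigma^2h_{yy}&=\frac{\alpha(\log\chi)_{\xi\xi}}{t^2},&\frac{\sigma^2S''}t&=\frac\alpha t .
\end{align*}
Add these terms and apply (\ref{transfer}).
\end{proof}

Thus $e^{h/\alpha}$ approximately solves a linear equation. Designs for different thresholds can be superposed after taking the power $1/\alpha$, and this is the source of (\ref{Kraft}).

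\section{Optimal Tail Profiles}
\label{sec:Opt}

For a probability vector $w$ on $\mathcal N$, put $\xi_n=\xi(n/T)$, $\alpha_n=1+2\kappa_n$ and
\[
a_n=(\sqrt Tw_n)^{\alpha_n}e^{TS(n/T)},\qquad \mathcal A(y)=\sum_{n\le y}a_n .
\]
Then
\begin{equation}
\EE\mathcal A(J_T)=\sum_nw_n(\sqrt Tw_n)^{2\kappa_n}\,p_n/b_n .
\label{obj}
\end{equation}
The theorem will follow by duality from the next statement.

\begin{proposition}\label{prop:main}
For large $T$ and every $w$:

(a) some control has $\EE\mathcal A(J_T)\le C$ and $\EE J_T\le(j_0+\varepsilon)T$;

(b) every control has $\EE\mathcal A(J_T)\ge c$.
\end{proposition}

\subsection{Construction of the control}

We prove (a). Choose compact intervals $[j_1,j_2]\subset\mathcal J_1\subset\mathcal J_2\subset\mathcal J_3\subset(j_0,\infty)$, each in the interior of the next. Take the left endpoint $j_-$ of $\mathcal J_1$ below $j_0+\varepsilon$. Let $Z$ be standard Gaussian and define
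\[
g(\xi)=1+\sum_n\frac{w_nT}{1+T^2(\xi-\xi_n)^2},\qquad\chi(s,\xi)=\EE\,g(\xi+\sqrt sZ).
\]
Then $\chi_s=\frac12\chi_{\xi\xi}$ and $1\le\chi\le1+Cs^{-1/2}\le Ct$.

\emph{Verification of (\ref{reg}).} We have $\partial_\xi^k\chi=s^{-k/2}\EE[\mathrm{He}_k(Z)g(\xi+\sqrt sZ)]$, with Hermite polynomials $\mathrm{He}_k$. The event $|Z|\le L^a$ contributes at most $CL^{ka}\chi$ to the expectation. Its complement contributes at most $C\chi$, as follows.

If $t\le T/2$, then $s^{-1/2}\le2\sqrt L$. The contribution is at most $Ce^{-L^{2a}/5}(1+s^{-1/2})\le C$.

If $t\ge T/2$, then $T^2s\le4L$. The ratio $g(\xi+d)/g(\xi)$ and its inverse are at most $2(1+T^2d^2)$. So the contribution is at most $CLe^{-L^{2a}/5}g(\xi)$, while
\begin{equation}
\chi\ge cg(\xi)/L .
\label{chig}
\end{equation}

Using these bounds for $k\le6$, together with the heat equation, gives (\ref{reg}).

\emph{Extension to all $j$.} We modify the functions in (\ref{ansatz}) outside $\mathcal J_1$. Let $\tilde S=S$ on $\mathcal J_2$ and $\tilde S''=\zeta S''$ on $\mathbb R$. Here $0\le\zeta\le1$ is a smooth cutoff, equal to $1$ on $\mathcal J_2$ and supported in $\mathcal J_3$. Let $\tilde\xi$ and $\tilde\alpha$ be smooth, equal to $\xi$ and $\alpha$ on $\mathcal J_1$, and locally constant outside $\mathcal J_2$. We require that $\tilde\xi$ be nondecreasing and that $\tilde\alpha\ge\sigma^2(\tilde S')\tilde S''$ everywhere. Define $f$ by (\ref{ansatz}) with these functions.

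The function $D=\tilde S-j\tilde S'+\Lambda(\tilde S')$ vanishes on $\mathcal J_2$, and $D'=\tilde S''(\Lambda'(\tilde S')-j)$. We have $\tilde S'\le S'$ to the right of $\mathcal J_2$, and $\tilde S'\ge S'$ to its left within $\mathcal J_3$. Hence $D\le0$ everywhere. As $D''$ is bounded, this implies $(D')^2\le C|D|$.

For $j\notin\mathcal J_1$, the point $\tilde\xi(j)$ is at distance at least $c$ from all $\xi_n$. There $\chi$ and its derivatives in $(s,\xi)$ are bounded. So $\mathcal Dh=-\tilde\alpha/(2t)+O(t^{-2})$, and $\partial_y^kh=O(t^{-k}\log t)$. Moreover $h_y=0$ outside $\mathcal J_2$. Lemma \ref{lem:transfer} applies, and
\[
\mathcal Ef\le D+Ct^{-2}\log^2t,\qquad|\partial_y\mathcal E_0f|\le|D'|/t+Ct^{-2}\log^2t .
\]
Since $D+C\rho|D'|/t\le C\rho^2/t^2$, we get $\mathcal H\varphi_+\le CL^{-5/4}$ for $j\notin\mathcal J_1$. Lemma \ref{lem:heat} gives the same bound on $\mathcal J_1$.

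\emph{The control.} Use $u_{\varphi_+}(t,x,J_t)$ on $[t_0,T-t_0]$, and $-K_{\theta_+}x$ on the two remaining intervals. The closed loop has a unique global solution by linear growth.

On the middle interval, $\exp(\varphi_+-C\int L^{-5/4}dt)$ is a supermartingale by (\ref{Ito}). On the outer intervals, $\exp(\theta_+J_t+\frac12x^*\Pi_{\theta_+}x-t\Lambda(\theta_+))$ is a supermartingale. Using (\ref{size}) and $f_y\le\theta_+$ at the two junctions, we obtain
\begin{equation}
\EE\,e^{f(T-t_0,J_T)}\le C .
\label{upper}
\end{equation}

At $t=T-t_0$ and $y=n\in\mathcal N$ we have $j=n/T+O(1/T)$. By (\ref{chig}), $\chi\ge cTw_n$. Also $|\log(\chi/\sqrt t)|\le C\log T$, so replacing $\alpha(j)$ by $\alpha_n$ changes $f$ by $o(1)$. Hence $a_n\le Ce^{f(T-t_0,n)}$. Since $f_y\ge\theta_0$, summing a geometric series gives $\mathcal A(y)\le Ce^{f(T-t_0,y)}$. With (\ref{upper}) this proves $\EE\mathcal A(J_T)\le C$.

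For the mean, let $\vartheta=S'(j_-)$. Convexity of $\tilde S$ and $\chi\ge1$ give $f(T-t_0,y)\ge\vartheta y-T\Lambda(\vartheta)-C\log T$. By (\ref{upper}) and Jensen's inequality, $\EE J_T\le T\Lambda(\vartheta)/\vartheta+C\log T$. Since $\Lambda(\vartheta)/\vartheta<j_-<j_0+\varepsilon$, part (a) follows. \qed

\subsection{Preliminary lower bounds}

The test function $\varphi_-$ is available only where $f_y$ lies in a compact subset of $(0,\theta_c)$. The following bounds handle paths that leave such a region.

\begin{lemma}\label{lem:crude}
Uniformly over initial states and controls:

(a) $\PP(J_1\ge k)\ge ce^{-\Theta k}$ for all $k\ge0$, with a constant $\Theta$.

(b) For fixed $q>j_0$ and $\epsilon>0$, $\PP(J_\tau\ge q\tau)\ge ce^{-\tau(S(q)+\epsilon)}$ for all $\tau\ge1$.

(c) For $q$ in a compact subset of $(j_0,\infty)$, $\PP(J_\tau\ge q\tau)\ge\exp(-\tau S(q)-C\tau^{a/2})$ for all $\tau\ge1$.
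\end{lemma}

\begin{proof}
(a) Fix a smooth nonzero vector function $\psi$ with compact support in $(0,1)$. Integration by parts gives
\[
\int\psi^*V^{1/2}dW=-\int\big((\psi')^*x+\psi^*Ax+\psi^*Bu\big)dt .
\]
So $CJ_1$ dominates the square of a fixed nondegenerate Gaussian variable.

(b) We may assume $\epsilon<\Theta$. For every $\theta>0$,
\[
\sup_{\tau'}\tfrac12\tr\big(V\Pi(\theta,\tau')\big)\ge q\theta-S(q).
\]
Indeed, the left side is $\Lambda(\theta)$ below $\theta_c$, is infinite above $\theta_c$, and is monotone in $\theta$. By a partition of unity there is a smooth function $\tau'(\theta)\ge0$ on $[\epsilon,\Theta]$ with $\frac12\tr(V\Pi(\theta,\tau'(\theta)))>q\theta-S(q)-\epsilon$. The matrices $\mathcal R_\theta(\Pi(\theta,\tau''))$ with $0\le\tau''\le\tau'(\theta)$ are uniformly positive definite.

Let $0\le\zeta(v)\le1$ be a smooth, compactly supported cutoff on $[0,\infty)$. Take it equal to $1$ on $[0,v_1]$, with $|v\zeta'|+|v^2\zeta''|$ small. Put
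\[
U(\theta,x)=\tfrac12x^*\Pi\big(\theta,\tau'(\theta)\zeta(|x|)\big)x .
\]
Then $H(x,\nabla U,\theta)\ge c|x|^2$ and $|\nabla^2U|\le C$, with constants independent of $v_1$. For large $v_1$ it follows that, for all $x$,
\[
-q\theta+S(q)+2\epsilon+\tfrac12\tr(V\nabla^2U)+H(x,\nabla U,\theta)\ge\epsilon .
\]

Let $\gamma$ be smooth and concave, with $\gamma(0)=0$, $\gamma'=\epsilon$ on $[0,\infty)$, and $\gamma'=\Theta$ near $-\infty$. Define
\[
\varphi=\gamma(y-qt)+(S(q)+2\epsilon)t+U(\gamma'(y-qt),x).
\]
As $U$ has compact support, $\varphi_y>0$ and $\mathcal H\varphi\ge0$ if $\sup|\gamma''|$ is small enough.

Stop when $J_t=q\tau$ or $t=\tau-1$. The stopped process $e^\varphi$ is a bounded submartingale, so its final mean is at least $1$. In the first case, $\varphi\le(S(q)+2\epsilon+q\epsilon)\tau+C$. In the second case, $\varphi\le(S(q)+2\epsilon)\tau-\Theta(q\tau-J_t)+C$, and we apply (a). In both cases the conditional probability of $\{J_\tau\ge q\tau\}$ is at least $ce^{\varphi-(S(q)+2\epsilon+q\epsilon)\tau}$. As $\epsilon$ is arbitrary, (b) follows.

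(c) Choose $[q_-,q_+]\subset(j_0,\infty)$ containing the compact set in its interior. Put
\[
L=\tau-t,\qquad v=(q\tau-y)/L,\qquad \hat S(v)=S(v)+\epsilon(v-q)^2,\qquad f=-L\hat S(v).
\]
For small $\epsilon$ and $v\in[q_-,q_+]$, the slope $f_y=\hat S'(v)$ stays in a compact subset of $(0,\theta_c)$. Moreover
\[
\mathcal E_0f=\hat S-v\hat S'+\Lambda(\hat S')\ge\hat S-S\ge0,
\]
and both $f_{yy}$ and $\partial_y\mathcal E_0f$ are $O(1/L)$. Lemma \ref{lem:transfer} gives $\mathcal H\varphi_-\ge-CL^{a/2-1}$ for $L\ge L_0$. The case $\tau\le L_0$ is covered by (a).

Stop when $v\in\{q_-,q_+\}$ or $L=L_0$. The process $e^{\varphi_-}$ is bounded until then, so its final mean is at least $\exp(-\tau S(q)-C\tau^{a/2})$. At the stopping time, the conditional probability of $\{J_\tau\ge q\tau\}$ is at least $ce^{\varphi_-}$. When $L=L_0$ this follows from (a). When $v=q_\pm$ it follows from (b), because $\varphi_-\le-L(S(q_\pm)+c)+C\rho$.
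\end{proof}

\subsection{The sharp lower bound}

We prove Proposition \ref{prop:main}(b). The weights are arbitrary, so the regularization used for (a) is not available. We use a heat kernel with compact support instead.

\emph{Pruning.} View $w$ as a measure with atoms at the $\xi_n$. Repeatedly delete all the mass of any dyadic interval of length $2^{-l}\le1$ whose mass is positive and below $c4^{-l}$. This process stops, since there are finitely many atoms. Each interval is used at most once, so the deleted mass is at most $\sum_lC2^lc4^{-l}\le1/2$ for small $c$. Deletion only decreases $\mathcal A$. We may therefore assume that $w$ has mass in $[1/2,1]$ and that every atom satisfies
\begin{equation}
w([\xi_n-\delta,\xi_n+\delta])\ge c\delta^2\qquad(0<\delta\le1).
\label{prune}
\end{equation}
In particular, $w_n\ge cT^{-2}$ for every atom.

\emph{A subsolution.} In the variables (\ref{coords}), put $r=\sqrt sL^a\le t^{a-1/2}$ and $N_s(d)=s^{-1/2}e^{-d^2/(2s)}$. Let $d_n=\xi-\xi_n$ and $\beta_n=(1-d_n^2/r^2)^{-1}$. Summing over atoms with $|d_n|<r$, define
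\[
\chi=\sum w_nN_s(d_n)e^{-\beta_n},\qquad
\chi^\flat=\sum w_nN_s(d_n)\beta_n^6e^{-\beta_n},\qquad
\chi^\sharp=\sum w_nN_s(d_n).
\]
Define $f$ by (\ref{ansatz}), with $f=-\infty$ where $\chi=0$. For large $t_0$, the set $\{\chi>0\}$ has $j$ close to $[j_1,j_2]$.

Since $L=s/(s+1/T)^2$, we have $r_s/r\le(\frac12+a)/s\le3/(4s)$. Direct differentiation gives
\[
\frac{(\frac12\partial_d^2-\partial_s)(N_se^{-\beta})}{N_se^{-\beta}}
=\frac{\beta^2}{r^2}\Big[2(\beta-1)(\beta-2)-1+2d^2\Big(\frac1s-\frac{r_s}r\Big)\Big]
\ge\frac{\beta^2}{r^2}\Big[\frac{d^2}{2s}-\frac32\Big].
\]
The last expression is nonnegative when $d^2\ge3s$. Otherwise $\beta\le2$. Hence
\begin{equation}
\tfrac12\chi_{\xi\xi}-\chi_s\ge-6\chi/r^2 .
\label{sub}
\end{equation}

Let $\mathcal O$ be the open set of $(t,y)$ where $\chi^\flat<2L^{6a}\chi$. We check (\ref{reg}) on $\mathcal O$.

A derivative $\partial_\xi^k\partial_s^l$ with $k+l\le3$ multiplies a term of $\chi$ by $O(s^{-k/2-l}(L^{2a}+\beta_n^2)^3)$. So on $\mathcal O$ the corresponding derivative of $\chi$ is $O(s^{-k/2-l}L^{6a}\chi)$. The logarithmic derivatives obey (\ref{reg}), because $18a<1/50$.

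On $\mathcal O$, some atom has $\beta_n\le2L^a$. Put $\delta=\sqrt s/L\ge t^{-3/2}$. All atoms within $\delta$ of this one have $\beta\le4L^a$, and by (\ref{prune}) their mass is at least $ct^{-3}$. Thus $ct^{-3}e^{-L^{2a}/2-4L^a}\le\chi\le t$, which completes (\ref{reg}).

Lemma \ref{lem:heat} and (\ref{sub}) now give
\begin{equation}
\mathcal H\varphi_-\ge-CL^{-1-2a}\quad\text{on }\mathcal O .
\label{Hlow}
\end{equation}
Outside $\mathcal O$ we use $\beta^6e^{-\beta}\le L^{6a}(e^{-\beta}+e^{-L^a})$, which holds for $L^a\ge6$. It gives
\begin{equation}
\chi\le e^{-L^a}\chi^\sharp\quad\text{outside }\mathcal O .
\label{off}
\end{equation}

\emph{Backward induction.} Let $\mathcal V(t,y)$ be the infimum of $\EE\mathcal A(y+J_T-J_t)$ over states at time $t$ and controls on $[t,T]$. It is nondecreasing in $y$. Let $C_2$ be the constant in (\ref{size}). Let $C_1=\exp(1+C\int L^{-1-2a}dt)$, with $C$ from (\ref{Hlow}). Both are bounded independently of $t_0$. We claim that for a small $c_0>0$,
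\begin{align}
\mathcal V&\ge c_0e^f&&\text{for } t_0\le t\le T-t_0,\label{claim1}\\
\mathcal V&\ge C_1c_0e^{f+C_2\rho}&&\text{if, in addition, }(t,y)\notin\mathcal O\text{ or }t\ge T-2t_0 .\label{claim2}
\end{align}

\emph{Step 1: the case $t\ge T-2t_0$.} Here $s\asymp T^{-2}$, with constants depending on $t_0$. Boundedly many atoms contribute to $\chi$, and all have $|n-y|\le C$. For the heaviest one, $e^f\le Ca_n$, since $\alpha(j)-\alpha_n=O(1/T)$ and $w_n\ge cT^{-2}$. Lemma \ref{lem:crude}(a) gives $\mathcal V\ge ca_n$. This proves (\ref{claim2}) for small $c_0$. The remaining steps place no condition on $c_0$.

\emph{Step 2: (\ref{claim2}) at times $\ge t$ implies (\ref{claim1}) at time $t$.} Start in $\mathcal O$, and stop on leaving $\mathcal O$ or at time $T-t_0$. The function $e^{\varphi_-}$ is bounded until then. By (\ref{Ito}), (\ref{Hlow}) and (\ref{size}), its final mean is at least $e^{f(t,y)}/C_1$ for every control. At the stopping time, (\ref{claim2}) and (\ref{size}) give $\mathcal V\ge C_1c_0e^{\varphi_-}$. Conditioning at that time proves (\ref{claim1}).

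\emph{Step 3: (\ref{claim1}) at times $\ge t+1$ implies (\ref{claim2}) at time $t$.} Let $t<T-2t_0$, $(t,y)\notin\mathcal O$ and $\chi>0$.

Cover $(\xi-r,\xi+r)$ by $O(L^2)$ intervals of length $\delta=\sqrt s/L$. On each of them $N_s$ varies by a bounded factor. Choose an atom $\xi_*\in(\xi-r,\xi+r)$ in the interval that contributes most to $\chi^\sharp$. Put $d=\xi-\xi_*$ and $M=w([\xi_*-\delta,\xi_*+\delta])\ge ct^{-3}$. By (\ref{off}),
\begin{equation}
\chi\le CL^2e^{-L^a}Ms^{-1/2}e^{-d^2/(2s)} .
\label{now}
\end{equation}

We now move halfway to this atom. Define $t'$ and $j'=y'/t'$ by $s'=s/2$ and $\xi(j')=\xi-d/2$. Then
\[
t'\le2t,\qquad t'\le T-t_0,\qquad t'-t=tt's/2\in[L/2,L].
\]
The new radius satisfies $r'\ge2^{-1/2-a}r$. So the atoms counted in $M$ lie within $0.8r'$ of $\xi(j')$, and
\begin{equation}
\chi(s',\xi(j'))\ge cMs^{-1/2}e^{-d^2/(4s)} .
\label{later}
\end{equation}

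The cost rate needed for this move is
\[
q=\frac{y'-y}{t'-t}=j'+\frac{t(j'-j)}{t'-t}=j'+O(L^{a-1/2}).
\]
Expand $S$ around $j'$. The constant and linear terms cancel, and the cubic remainder is $O(L^{3a-1/2})$. Using (\ref{alpha}),
\begin{equation}
t'S(j')-tS(j)-(t'-t)S(q)=-\frac{S''(j')(j-j')^2}s+O(1)=-\frac{\alpha(j')d^2}{4s}+O(1).
\label{action}
\end{equation}

We have $\alpha(j')-\alpha(j)=O(r)$, and the logarithms of the right sides of (\ref{now}) and (\ref{later}) are $O(t^{2a})$. The product of these two quantities is $o(1)$. Since $\alpha\ge1$, the relations (\ref{now})--(\ref{action}) give
\[
f(t',y')-(t'-t)S(q)\ge f(t,y)+L^a-C\log L .
\]
Monotonicity of $\mathcal V$, Lemma \ref{lem:crude}(c), and (\ref{claim1}) at time $t'$ now yield
\[
\mathcal V(t,y)\ge e^{-(t'-t)S(q)-CL^{a/2}}\mathcal V(t',y')\ge c_0\exp\big(f(t,y)+L^a-CL^{a/2}\big).
\]
For large $t_0$ this exceeds $C_1c_0e^{f+C_2\rho}$, which is (\ref{claim2}).

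Steps 1--3 prove (\ref{claim1}) by backward induction over unit time intervals. At $t=t_0$ we have $\int\chi\,d\xi\ge c$, and the support of $\chi$ is bounded. So $f(t_0,y)\ge-C$ for some $y\le C$. By Lemma \ref{lem:crude}(a), $\PP(J_{t_0}\ge y)\ge c$. Hence $\EE\mathcal A(J_T)\ge c$. \qed

\subsection{Proof of Theorem \ref{thm:main} and its consequences}

(i) By Lemma \ref{lem:crude}(a), $p_n>0$. Put
\[
z_n=T^{-1/2}(b_n/p_n)^{1/(2\kappa_n)},\qquad z=\sum_nz_n,\qquad w_n=z_n/z .
\]
Proposition \ref{prop:main}(b) and (\ref{obj}) give $c\le\sum_nw_nz^{-2\kappa_n}$. The $\kappa_n$ are bounded away from zero, so $z\le C$.

(ii) Put $v_n=T^{-1/2}(b_n/\bar p_n)^{1/(2\kappa_n)}$, so that $\sum v_n\le1$. Given a probability vector $\mu$ on $\mathcal N$, choose a probability vector $w\ge(v+\mu)/2$. The control of Proposition \ref{prop:main}(a) satisfies
\[
\sum_n\mu_n\frac{p_n}{\bar p_n}=\sum_n\mu_n(\sqrt Tv_n)^{2\kappa_n}\frac{p_n}{b_n}\le C\,\EE\mathcal A(J_T)\le C .
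\]
Consider the vectors $(p_n)$ produced by controls with $\EE J_T\le(j_0+\varepsilon)T$. They form a bounded convex subset of $\mathbb R^{\mathcal N}$, because one may choose among controls at random at time $0$. The minimax theorem gives
\[
\inf_u\max_n\frac{p_n}{\bar p_n}=\max_\mu\inf_u\sum_n\mu_n\frac{p_n}{\bar p_n}\le C ,
\]
where $u$ ranges over these controls. \qed

For the upper bound in (\ref{sets}), apply (ii) with $v_n=1/(2|E|)$ on $E$ and with very small $v_n$ elsewhere. For the lower bound, suppose that the maximum in (\ref{sets}) equals $z\le1$. The terms with $n\in E$ then contribute at least $z^{-1/(2\max\kappa_n)}\sqrt T$ to (\ref{Kraft}), so $z\ge c$. Each threshold counted in (\ref{count}) contributes at least $1/(\delta\sqrt T)$ to (\ref{Kraft}), which proves that bound.

\section{Examples}
\label{sec:Ex}

\subsection{Scalar case}

Put $\mu=\sqrt{A^2+Q(G-\theta V)}$. Then $P_\theta=Q/(\mu-A)$ and $A_\theta=-\mu$. Equations (\ref{Lyap}) and (\ref{Lder}) give
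\[
j=\frac{V(Q+GP_\theta^2)}{4\mu},\qquad\frac1{1+2\kappa}=1-\frac{\theta GVP_\theta^4}{(Q+GP_\theta^2)^2}.
\]
As for the TO gain in \cite{CKL}, the behavior at large $j$ depends on the sign of $A$:
\begin{equation}
\kappa\to\frac{GQ}{2A^2}\quad(A<0),\qquad\kappa\sim\frac12\sqrt{\frac{Gj}{AV}}\quad(A>0).
\label{scalar}
\end{equation}
For an unstable plant, the price of eliminating the threshold can thus be an arbitrarily high power of $T$.

For $A=0$ and $B=Q=R=V=1$,
\[
j=\frac{2-\theta}{4(1-\theta)^{3/2}},\qquad\kappa=\frac\theta{2(1-\theta)(4-\theta)} .
\]
At $\theta=3/4$ we get $j=5/2=5j_0$, $S=9/8$ and $\kappa=6/13$. The prefactor of $e^{-9T/8}$ at this threshold is of order $T^{-25/26}$ when boundedly many thresholds are protected. It is $T^{-1/2}$ when $\sqrt T$ thresholds are protected, and $T^{-1/26}$ when the whole range is.

\subsection{A string}

Consider the periodic chain of \cite{CKL}, with a fixed number of beads and spring constant $D>0$. We do not restrict the feedback to be on-site. The Fourier modes are scalar systems with $A_q=A-2D(1-\cos q)$. Both the numerator and the denominator of $\kappa$ in (\ref{kappa}) add over modes. At a common $\theta$,
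\[
j=\sum_q\Lambda_q',\qquad\kappa=\frac{\sum_q\kappa_q\Lambda_q''}{\sum_q\Lambda_q''} .
\]
If $A<0$, the mode $q=0$ dominates as $j\to\infty$, and the first limit in (\ref{scalar}) is unchanged. If $A>0$, all unstable modes break down together at $\theta_c=G/V$. For each of them,
\[
\Lambda_q\sim\frac{GA_q}{G-\theta V},\qquad\kappa_q\sim\frac G{2(G-\theta V)} .
\]
The second formula in (\ref{scalar}) then holds with $A$ replaced by $\sum_q\max(A_q,0)$.

\section{Conclusions and Path Forward}
\label{sec:Con}

On any fixed compact range of cost rates above the optimal mean, the threshold can be removed from tail-optimal LQ control without loss in the exponential rate. The loss is the factor $T^{\kappa(j)}$ relative to the tuned constant gain. It is one point of a trade-off that a single inequality describes up to constants. The controls that realize this trade-off are random mixtures of explicit feedback laws. These laws adjust the risk parameter $\theta=f_y(t,J_t)$ according to the cost incurred so far.

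Several questions remain open.
\begin{itemize}
\item We have not identified the best constant in (\ref{Kraft}). Our constants, and the horizon from which they apply, are not meant for numerical use.
\item The estimates are not uniform as $j\downarrow j_0$, as $j\to\infty$, or as the string becomes long.
\item The construction uses the horizon and the full state. We do not know the attainable profiles under partial observation or on-site feedback.
\item The mean constraint is treated only to leading order. The exact excess mean cost of a given tail profile would refine the CC scheme further.
\end{itemize}

\end{document}
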